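# Coalescing Real Nodes and Hermite Constraints

Claude

*Autonomous unpublished manuscript*

We ask which Hermite constraints at a point are limits of interpolation at real nodes. In four variables, every compact semialgebraic set occurs as the answer within some family of constraints that are all limits of interpolation at complex nodes. In each fixed dimension $d\ge4$ the question is complete for the existential theory of the reals.

---

Let $\Pi$ be the polynomials in $d$ variables, $\Pi_m$ those of degree at most $m$, and $X$ the closed unit ball of $\mathbb R^d$. Let $I\subset\Pi$ be a homogeneous ideal of finite codimension $N\ge2$, and take $m$ so large that $I$ contains all forms of degree $m$. For $f\in C^N(X)$ and finite sets $Z_k\subset X$ put

$$K_k=\{p\in\Pi_m: p=f\text{ on }Z_k\},\qquad K_0=\{p\in\Pi_m: T(f-p)\in I\},$$

where $T$ takes the Taylor polynomial of degree $N-1$ at $0$. Thus $K_0$ is given by $N$ conditions of Hermite type. We ask whether the nodes can be chosen so that best approximations from $K_k$ approach best approximations from $K_0$.

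Dunham [7], extending Kripke [13], proved such a perturbation theorem when the norms and the constraint sets converge. He verified the hypothesis on the constraints for Haar spaces with nodes that stay apart, and pointed to coalescing nodes as a source of failure.

To treat coalescing nodes, let the scalar field $\mathbb F$ be $\mathbb R$ or $\mathbb C$. An ideal $J$ of finite codimension has a complement $G$ spanned by a set of monomials closed under division. Let $R$ be the projector onto $G$ along $J$, and let $M_i(J)$ be the matrix of $g\mapsto R(x_ig)$ on $G$. We write $J_k\to J$ if $G$ is a complement of $J_k$ for large $k$ and $M_i(J_k)\to M_i(J)$ for all $i$. Since $Rp=p(M)1$, this is pointwise convergence of the projectors, and it does not depend on $G$. Let $I(Z)$ be the ideal of polynomials vanishing on $Z$. Call $J$ *attainable over $\mathbb F$* if $I(Z_k)\to J$ for some finite sets $Z_k\subset\mathbb F^d$. Limits of attainable ideals are attainable.

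By Theorem 3 below, our question has a positive answer exactly when $I$ is attainable over $\mathbb R$. The problem of describing the attainable ideals was posed by de Boor [4]. For $d=2$, every homogeneous ideal of finite codimension is attainable, over either field [5]. For $d\ge3$, some are not attainable even over $\mathbb C$ [9, 16]. Attainability over $\mathbb C$ is described by polynomial equations in the matrices $M_i$. As the only zero of $I$ is real, one might hope that there is no further obstruction over $\mathbb R$. We show that in four variables there is one, and that it can be arbitrarily complicated.

**THEOREM 1.** *Let $S$ be a compact semialgebraic subset of a compact box $\Omega\subset\mathbb R^e$. There are real homogeneous ideals $I_s$, $s\in\Omega$, in four variables, all of the same finite codimension and with generators whose coefficients are affine in $s$, such that*

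(i) *every $I_s$ is attainable over $\mathbb C$;*

(ii) *$I_s$ is attainable over $\mathbb R$ if and only if $s\in S$.*

*Proof.* A *positive system* $\Sigma$ is a finite set of equations of the forms

$$u_c=u_a+\kappa u_b\quad(\kappa>0,\ c\ne a),\qquad\qquad u_au_b=u_cu_{c'} \tag{1}$$

in unknowns $u_0,u_1,\dots$. In Appendix 2 we construct from $\Sigma$ a real homogeneous ideal $I(\Sigma)$ in four variables with the following properties, for both fields.

$$I(\Sigma)\text{ is attainable over }\mathbb F\ \Longrightarrow\ \Sigma\text{ has a nonzero solution in }\mathbb F. \tag{2}$$

$$\Sigma\text{ has a solution in }\mathbb F\text{ with all }\operatorname{Re}u_a>0\ \Longrightarrow\ I(\Sigma)\text{ is attainable over }\mathbb F. \tag{3}$$

Its generators are affine in the coefficients $\kappa$, and its codimension does not depend on them. It remains to find suitable systems.

After a translation, all coordinates of points of $\Omega$ exceed $1$. By the finiteness theorem [3, Theorem 2.7.2], $S$ is a finite union of sets $\{s:g_{ij}(s)\ge0,\ 1\le j\le l\}$ with polynomials $g_{ij}$. Put

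$$F(s,\xi)=\prod_i\sum_j\bigl(g_{ij}(s)-\xi_j^2\bigr)^2\ge0 .$$

If $s\notin S$, then $F(s,\cdot)$ has no real zero. After an affine change of $\xi$, it has a zero in $[1,2]^l$ for every $s\in S$. Choose $C>0$ with $C\ge F(s,1,\dots,1)$ on $\Omega$, and consider

$$F(s,\xi)+C(\eta-2)^2=0. \tag{4}$$

Expand (4) in $s,\xi,\eta$, move the terms with negative coefficients to the right, and add $1$ to both sides. Take an unknown $u_0$ standing for $1$, and unknowns for the $\xi_j$ and $\eta$. Represent $s_i$ by an unknown equal to $u_0+(s_i-1)u_0$. Build the monomials by equations $u_au_b=u_cu_0$. Build the partial sums of each side, starting from $u_0$, by equations $u_c=u_a+\kappa u_b$, and use the same unknown for the two complete sums.

Choose $M$ larger than the moduli of all values so computed when $u_0=1$, $s\in\Omega$, $\xi\in[1,2]^l$ and $|\eta|\le3$. Add an unknown $u_*=u_0+(M-1)u_0$. For each earlier unknown $u$ add two more, $v$ and $w$, with

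$$u_*=u+v,\qquad uv=w^2. \tag{5}$$

Call the system $\Sigma_s$ and put $I_s=I(\Sigma_s)$.

In a real solution with $u_0=0$, (5) gives $u^2+w^2=0$, so all unknowns vanish. A real solution with $u_0\neq0$ can be scaled to $u_0=1$. It then gives a real solution of (4), so $s\in S$. Conversely, if $s\in S$, a zero $\xi\in[1,2]^l$ and $\eta=2$ give a positive solution. By (2) and (3) this proves (ii).

For any $s$, (4) has the solution $\xi=(1,\dots,1)$, $\eta=2+i\sqrt{F/C}$. Every monomial in (4) is then a positive number, $\eta$ or $\eta^2$, and so has positive real part. The same holds for the partial sums, for each $v$, and for a suitable square root $w$ of $uv$. Now (3) gives (i). ∎

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP.

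**THEOREM 2.** *Fix $d\ge4$, and let homogeneous ideals of finite codimension be presented by rational matrices $M_i$.*

(i) *Deciding attainability over $\mathbb R$ is $\exists\mathbb R$-complete. It remains $\exists\mathbb R$-hard for ideals known to be attainable over $\mathbb C$.*

(ii) *Deciding attainability over $\mathbb C$ is NP-hard.*

*Proof.* An ideal is attainable over $\mathbb F$ exactly when $(M_1,\dots,M_d)$ is a limit of tuples $M^k$ that are simultaneously diagonalizable over $\mathbb F$ (compare [5]). Necessity is clear. For sufficiency, the map $p\mapsto p(M^k)1$ is bijective on $G$ for large $k$, and its kernel is the ideal of $N$ points of $\mathbb F^d$. These ideals converge to the given one. In particular, adjoining new variables as generators of the ideal does not affect attainability. So hardness need only be proved for $d=4$.

It is $\exists\mathbb R$-hard to decide whether equations of the forms $x=1$, $x+y=z$, $xy=1$ have a solution with all variables in $[1/2,2]$; see [1]. Enforce the range by equations $(x-\frac12)(2-x)=x'^2$ with new variables $x'$. Let $F$ be the sum of the squares of all the equations, and change variables affinely so that its real zeros lie in $[1,2]^l$. Apply the preceding construction with no parameter $s$. As $F$ has degree four, the positive system has polynomial size, and by Appendix 2 its ideal is computable in polynomial time. This proves the hardness in (i).

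For membership in $\exists\mathbb R$, let $\delta$ be the squared distance from $(M_i)$ to the simultaneously diagonalizable real tuples. The ray $(\delta,\infty)$ is defined by an existential formula of bounded degree and polynomial length. Quantifier elimination [2, Theorem 14.16] describes it by univariate integer polynomials whose degrees and coefficient lengths are singly exponential. Hence $\delta=0$ or $\delta>2^{-2^h}$, where $h$ is polynomial in the input length. This threshold is obtained by $h$ squarings, so $\delta=0$ is equivalent to an existential sentence of polynomial length.

For (ii), it is NP-hard to decide whether a finite set has a subset meeting each of certain given triples exactly once [15]. Take unknowns for $u_0,2u_0,3u_0,4u_0$. For each element take $v,w$ with $v+w=3u_0$ and $vw=(2u_0)u_0$. For each triple impose $v+v'+v''=4u_0$, using one intermediate sum. If $u_0=0$, all unknowns vanish, even over $\mathbb C$. If $u_0=1$, each $v$ is $1$ or $2$, all unknowns are positive, and each triple contains exactly one $2$. Apply (2) and (3). ∎

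We now return to best approximation.

**THEOREM 3.** *For $I$, $m$ and $X$ as at the beginning, the following are equivalent.*

(a) *$I$ is attainable over $\mathbb R$.*

(b) *There are finite $Z_k\subset X$ such that, for every $f\in C^N(X)$, the sets $K_k$ are nonempty and the following holds. Whenever seminorms $\|\cdot\|_k$ converge pointwise on $C(X)$ to a norm $\|\cdot\|_0$, every sequence of best $\|\cdot\|_k$-approximations to $f$ from $K_k$ has an accumulation point, and each accumulation point is a best $\|\cdot\|_0$-approximation from $K_0$.*

(c) *There are finite $Z_k\subset X$ such that, for every polynomial $f$, the sets $K_k$ are nonempty and the best $L_2(X)$ approximations from $K_k$ converge to the one from $K_0$.*

*Proof.* Assume (a). The coordinates of the nodes are eigenvalues of matrices with nilpotent limits, so the nodes tend to $0$. The Kergin interpolants $p_k\in\Pi_{N-1}$ agree with $f$ on $Z_k$ and converge to $p_0=Tf$ [12]. Let $R_k\to R_0$ be the projectors onto $G$. Discarding finitely many $Z_k$, we have

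$$K_k=\{p\in\Pi_m:R_kp=R_kp_k\}=R_kp_k+(1-R_k)\Pi_m\qquad(k\ge0).$$

Thus accumulation points of sequences from $K_k$ lie in $K_0$, and each element of $K_0$ is the limit of such a sequence. Under these two conditions, the conclusion of (b) is the theorem of [7]. Clearly (b) implies (c).

Assume (c). Put $I_k=I(Z_k)$, $I_0=I$ and $E_k=I_k\cap\Pi_m$, and let $P_kf$ be the best approximation. Then $P_k$ is linear, and $f-P_kf$ lies in $I_k$ and is orthogonal to $E_k$. If $f\in I_k$, then $P_kf\in E_k$. The polynomials $g_k=x_1^{m+1}-P_kx_1^{m+1}\in I_k$ converge to $g_0\ne0$. Let $E$ be the limit of a subsequence of the spaces $E_k$.

Let $p\in E$, let $p'$ be its component orthogonal to $E_0$, and put $f=g_0^2p'\in I$. Passing to the limit in the orthogonality relation gives

$$0=\langle f-P_0f,p\rangle=\langle f,p'\rangle=\int_Xg_0^2p'^2 .$$

Hence $E\subset E_0$. Next let $p\in E_0$ be orthogonal to $E$. The elements $P_k(g_k^2p)\in E_k$ converge to $P_0(g_0^2p)$, which therefore lies in $E$. So $0=\langle P_0(g_0^2p),p\rangle=\int_Xg_0^2p^2$, and $p=0$.

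Thus $E_k\to E_0$. As every $f$ can be interpolated, $E_k$ has codimension $|Z_k|$ in $\Pi_m$, so $|Z_k|=N$ for large $k$. Since $G\subset\Pi_{m-1}$, the matrices $M_i(I_k)$ are determined by $E_k$, and they converge to $M_i(I)$. ∎

*Remark.* For the ideals $I_s$ with $s\notin S$, every choice of real nodes, in any number, thus fails for some polynomial $f$, even with a fixed $L_2$ norm.

Theorem 1 is a universality theorem in the spirit of Mnëv [14]. Erman [8] and Jelisiejew [11] proved universality theorems for singularities of spaces of ideals; these do not concern real nodes. Attainability over $\mathbb C$ is called smoothability in algebraic geometry. That notion is unchanged by extension of the field [6], so it does not detect the distinction made here. We know of no earlier example of a real ideal with only real zeros that is attainable over $\mathbb C$ but not over $\mathbb R$.

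Our ideals have the form $(x_1,x_2)^{n+1}+(y_1,y_2)^{q+1}+L$, where $L$ is a space of forms of bidegree $(n,q)$. This form comes from Jelisiejew [10], who showed that for $n=q$ and $L$ spanned by one general form the ideal is not attainable over $\mathbb C$. The next lemma is an elementary version, valid over $\mathbb R$, of the negative weight argument used there and earlier by Pinkham and by Iarrobino and Emsalem. The node sets in Appendix 2 are variants of the lattices of Chung and Yao and of Carnicer and Gasca. Arithmetic by incidences of lines goes back to von Staudt.

The *leading form* of a polynomial is its homogeneous part of highest degree. Call an ideal $J$ a *lift* of $I$ if the leading forms of its elements span $I$. A lift has the same codimension as $I$, and $G$ is a complement of it.

**LEMMA 1.** *Let $I$ be homogeneous of finite codimension $N\ge2$. If $I$ has an attainable lift, then $I$ is attainable. If $I$ is attainable, then it has an attainable lift that is not a translate of $I$.*

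*Proof.* Give the coefficient of the monomial $v$ in $R(x_iu)$ the weight $w=\deg u+1-\deg v$. For $I$ itself only entries of weight $0$ occur. The polynomials $x_iu-R(x_iu)$ generate the ideal. So an ideal complementary to $G$ is a lift exactly when its entries of negative weight vanish and those of weight $0$ agree with those of $I$. Dilation by $t$ multiplies an entry of weight $w$ by $t^w$. Letting $t\to0$ proves the first statement.

Now let $I(Z_k)\to I$. The centroid of $Z_k$ has coordinates $N^{-1}\operatorname{tr}M_i(I(Z_k))\to0$, and $G$ is translation invariant. So we may assume the centroid is $0$. Let $t_k$ be the maximum of $|c|^{1/w}$ over the entries $c$ of weight $w>0$. Then $t_k\to0$. Also $t_k>0$, since otherwise the matrices would be nilpotent and all nodes would be $0$.

Dilate $Z_k$ by $1/t_k$. The entries of negative weight still tend to $0$, those of weight $0$ are unchanged, and those of positive weight have largest modulus $1$. A subsequence converges to commuting matrices $M'$, and $J=\{p:p(M')1=0\}$ is an attainable lift different from $I$. Its matrices have trace $0$, whereas the translate of $I$ to $z$ has traces $Nz_i$. So $J$ is not a translate. ∎

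The constraints in Theorem 1 have high order. In six variables the real obstruction occurs already for thirteen conditions of order at most two.

EXAMPLE. Give $\mathbb R^6$ complex coordinates $\zeta_1,\zeta_2,\zeta_3$. Prescribe at $0$ the value, the gradient, and the derivatives $\partial^2/\partial\zeta_a\partial\bar\zeta_b$ with $a\ne b$. Put

$$(w_0,\dots,w_5)=(\zeta_1,\bar\zeta_3,\zeta_2,\bar\zeta_1,\zeta_3,\bar\zeta_2),$$

with indices modulo $6$. The complexified ideal $I$ is generated by the $w_iw_j$ with $i-j\ne\pm1$. Let $e_i$ be the unit vectors in the coordinates $w$. The ideal of the thirteen complex nodes $0$, $e_i$, $e_i+e_{i+1}$ is a lift. So $I$ is attainable over $\mathbb C$, even by node sets closed under conjugation.

Suppose $I$ is attainable over $\mathbb R$. Lemma 1 gives a lift $J$ with only real zeros that is not a translate. It is generated by polynomials $w_iw_j-\phi_{ij}-c_{ij}$, $i-j\neq\pm1$, with linear forms $\phi_{ij}$. If $i-j\ne\pm1$ and $k-j\ne\pm1$, then

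$$w_k\phi_{ij}-w_i\phi_{kj}\in I .$$

If $l=k\pm1$ and $i\ne k,l$, the coefficient of $w_kw_l$ shows that $w_l$ does not occur in $\phi_{ij}$. Letting $k$ vary, and interchanging $i$ and $j$, excludes every $l\neq i,j$. So $\phi_{ii}=t_iw_i$, and $\phi_{ij}=\alpha_{ij}w_i+\alpha_{ji}w_j$ for $i\ne j$. The coefficient of $w_iw_k$ with $k=i\pm1$ shows that $\alpha_{ij}$ depends only on $j$. A translation therefore removes $\phi_{ij}$ for $i\ne j$.

Now $c_{ij}w_k-c_{kj}w_i\in J$ for distinct $i,j,k$ as above. Since $J$ contains no nonzero linear polynomial, $c_{ij}=0$ for $i\neq j$. Then $c_{ii}w_{i+3}\in J$, so $c_{ii}=0$. Hence $J$ has two zeros differing by $t_ie_i$. This vector is real only if $t_i=0$, because $w_{i+3}=\bar w_i$ on $\mathbb R^6$. So $J$ is a translate of $I$, a contradiction.

The case $d=3$ is not settled here. We do not know whether real and complex attainability differ for homogeneous ideals in three variables.

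### APPENDIX 1: REDUCTION TO TWO VARIABLES

We work over $\mathbb F$, with variables $x=(x_1,x_2)$ and $y=(y_1,y_2)$. Let $H_n$ be the forms of degree $n$ in $x$, and $T_q$ the forms of degree $q$ in $y$. For $z\in\mathbb F^2$ put $\ell_z=z_1x_2-z_2x_1$. A linear map $H_n\to H_{n+1}$ is *scalar* if it is multiplication by a linear form.

If $\psi$ is a linear map from $H_{n+1}$ to polynomials of degree at most $n$ in $x$, then

$$x_1\psi(x_2a)=x_2\psi(x_1a)\ \text{ for all }a\in H_n\quad\Longrightarrow\quad\psi=0. \tag{6}$$

Indeed, $\psi_i=\psi(x_1^ix_2^{n+1-i})$ satisfies $x_1\psi_i=x_2\psi_{i+1}$. So $x_2^{n+1}$ divides $\psi_0$, and all $\psi_i$ vanish.

Let $J_1\subset\mathbb F[x]$ be a lift of $(x)^{n+1}$. Identify $\mathbb F[x]/J_1$ with $\Pi_n(x)$ and denote its product by a dot. Let $\tau p$ be the part of $p$ of degree $n$.

**LEMMA 2.** *There is a unique linear map $\Xi:H_n\to H_{n+1}$ with*

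$$\Xi\,\tau p=x_2\,\tau(x_1\cdot p)-x_1\,\tau(x_2\cdot p)\qquad(p\in\Pi_n(x)). \tag{7}$$

*Moving the origin to $z$ replaces $\Xi$ by $\Xi-\ell_z$. If $\Xi=0$, then $J_1=(x)^{n+1}$.*

*Proof.* For $g\in H_{n+1}$ define $\rho(g)\in\Pi_n(x)$ by $g+\rho(g)\in J_1$. Let $a$ and $a'$ be the parts of $p$ of degrees $n$ and $n-1$. Then $\tau(x_i\cdot p)=x_ia'-\tau\rho(x_ia)$. So (7) holds with $\Xi a$ the part of degree $n+1$ of

$$x_1\rho(x_2a)-x_2\rho(x_1a)\in J_1. \tag{8}$$

The effect of translation is clear from (7). If $\Xi=0$, the polynomial (8) has degree at most $n$ and hence vanishes. By (6), $\rho=0$. ∎

The map $\Xi$ is the constant part of the Hilbert–Burch matrix of $J_1$. Suppose $Z\subset\mathbb F^2$ is unisolvent for $\Pi_n(x)$. Then $I(Z)$ is a lift of $(x)^{n+1}$. The Lagrange polynomial $p_z$ of a node $z$ has degree exactly $n$, since $(x_1-z_1)p_z$ vanishes on $Z$. By (7),

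$$\Xi\,\tau p_z=\ell_z\,\tau p_z. \tag{9}$$

**LEMMA 3.** *Let $n,q\ge2$, let $L$ be a subspace of $H_n\otimes T_q$, and let $J$ be a lift of $(x)^{n+1}+(y)^{q+1}+L$. Then $J_1=J\cap\mathbb F[x]$ and $J_2=J\cap\mathbb F[y]$ are lifts of $(x)^{n+1}$ and $(y)^{q+1}$.*

*Proof.* Call a polynomial *reduced* if its degree is at most $n$ in $x$, at most $q$ in $y$, and less than $n+q$ in all. No nonzero reduced polynomial lies in $J$. For $g\in H_{n+1}$ there is thus a unique reduced $\rho(g)$, of degree at most $n$, with $g+\rho(g)\in J$.

The polynomial $x_1\rho(x_2a)-x_2\rho(x_1a)$ lies in $J$ and has degree at most $n+1<n+q$. Apart from its component $g$ in $H_{n+1}$ it is reduced. So it equals $g+\rho(g)$. Let $\rho'$ consist of the terms of $\rho$ that involve $y$. Then

$$x_1\rho'(x_2a)-x_2\rho'(x_1a)=\rho'(g).$$

If $\rho'\ne0$, its homogeneous component of highest degree contradicts (6). So $\rho$ involves only $x$, which proves the claim for $J_1$. The case of $J_2$ is symmetric. ∎

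Fix a basis $a_0,\dots,a_n$ of $H_n$, $n\ge2$, and nonzero subspaces $V_1,\dots,V_\nu$ of $H_n$. Say that $V_j$ *involves* $a_i$ if the $i$th coordinate is not identically zero on $V_j$. Consider the following conditions.

(A) Each $V_j$ involves at most three of the $a_i$, and each $a_i$ is involved in at most $(\nu-2)/12$ of the $V_j$.

(B) For $j\ge2$, the space $V_j$ is contained in no $V_i$ with $i\ne j$.

(C) Each $H_1V_j$ has dimension $2\dim V_j$, and some five of the spaces $H_1V_j$ are independent.

Put

$$q=\nu-4,\quad b_j=(y_1+jy_2)^q,\quad L=\sum_jV_jb_j,\quad I(V)=(x)^{n+1}+(y)^{q+1}+L. \tag{10}$$

**THEOREM 4.** *Assume* (A), (B), (C). *Then the sum $L$ is direct. If $I(V)$ has a lift that is not a translate of it, there is a nonscalar linear map $\Xi:H_n\to H_{n+1}$ such that, for each $j$,*

$$\Xi=x_2\Lambda_1-x_1\Lambda_2\ \text{ on }V_j\quad\text{for some commuting operators }\Lambda_1,\Lambda_2\text{ of }V_j. \tag{11}$$

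*Proof.* Any $q+1$ of the $b_j$ are independent. Any family of at most $(q+2)/2=(\nu-2)/2$ of the spaces $T_1b_j$ is also independent. To see this, note that $T_1b_j$ is spanned by the value and the derivative of $t\mapsto(y_1+ty_2)^{q+1}$ at $t=j$, and use Hermite interpolation in $t$.

Suppose $\sum_j(v_jy_1+v_j'y_2)b_j=0$ with $v_j,v_j'\in V_j$. Apply each coordinate functional of $H_n$. By (A) and the independence just noted, all $v_j$ and $v_j'$ vanish. So the sum $L$ is direct, and

$$\dim T_1L=2\dim L. \tag{12}$$

Let $J$ be a lift. Lemmas 2 and 3 give a map $\Xi$ for $J_1$ and a corresponding map $\Theta:T_q\to T_{q+1}$ for $J_2$. Let $\mathcal L$ be the image of $J$ in the algebra $\Pi/(J_1,J_2)=\Pi_n(x)\otimes\Pi_q(y)$. It is an ideal of dimension $\dim L$, and the leading forms of its elements lie in $L$. So $\tau\otimes\tau$ maps $\mathcal L$ isomorphically onto $L$. Multiplication by $x_1,x_2,y_1,y_2$ thus gives commuting operators $\Lambda_1,\Lambda_2,\Lambda_1',\Lambda_2'$ of $L$. By (7),

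$$\Xi\otimes1=x_2\Lambda_1-x_1\Lambda_2,\qquad 1\otimes\Theta=y_2\Lambda_1'-y_1\Lambda_2'\qquad\text{on }L. \tag{13}$$

We first prove (11). Let $a\in V_j$, and write $\Lambda_1(ab_j)=\sum v_ib_i$ and $\Lambda_2(ab_j)=\sum v_i'b_i$ with $v_i,v_i'\in V_i$. By (13), $\sum w_ib_i=0$, where $w_i=x_2v_i-x_1v_i'-\delta_{ij}\Xi a$. Choose four indices $i\neq j$ for which the spaces $H_1V_i$ are independent. Some functional on $T_q$ vanishes on the other $q$ forms $b_i$ and on none of these four. Applying it shows that the four $w_i$ vanish. The other $b_i$ are independent, so all $w_i$ vanish. By (C), $v_i=v_i'=0$ for $i\ne j$. Thus $V_jb_j$ is invariant under $\Lambda_1$ and $\Lambda_2$, and (11) follows.

Next we show that $\Theta b_j\in T_1b_j$ for $j\ge2$. If $\lambda$ is a functional on $H_n$ that does not vanish on $V_j$, then (13) gives

$$\Theta b_j\in\sum_{i:\ \lambda(V_i)\ne0}T_1b_i. \tag{14}$$

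Fix the representation (14) given by one coordinate involved in $V_j$. Let $i\ne j$. By (B), some combination $\lambda$ of the at most six coordinates involved in $V_i$ or $V_j$ vanishes on $V_i$ but not on $V_j$. By (A), the two representations together use at most $(\nu-2)/2$ indices, so they coincide. Hence the $i$th term of the fixed representation is zero, as required.

We deduce that $\Theta$ is scalar. Set $y_1=y$ and $y_2=1$, and write $\Theta b_j=(\alpha_jy+\beta_j)(y+j)^q$. Let $\Delta$ be the difference of order $q+2$ over the $q+3$ indices $j=2,\dots,\nu$. Since $\Theta b_j$ is a polynomial of degree at most $q$ in $j$,

$$\Delta\bigl[(\alpha_jy+\beta_j)(y+j)^q\bigr]=0,\qquad\Delta\bigl[(\alpha_jy+\beta_j)(y+j)^{q+1}\bigr]=0.$$

Differentiate the second identity in $y$ and use the first. This gives $\Delta[\alpha_j(y+j)^{q+1}]=0$, and then $\Delta[\beta_j(y+j)^{q+1}]=0$. Up to a factor, $\Delta$ is the only linear relation among these $q+3$ powers, and its coefficients are nonzero. So $\alpha_j$ and $\beta_j$ do not depend on $j$, and $\Theta$ is scalar.

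Finally suppose $\Xi$ is scalar too. After a translation $\Xi=\Theta=0$, so $J_1=(x)^{n+1}$ and $J_2=(y)^{q+1}$. By (11) and (C), $\Lambda_1=\Lambda_2=0$. By (12) and (13), $\Lambda_1'=\Lambda_2'=0$. So all four variables annihilate $\mathcal L$, which forces $\mathcal L\subset H_n\otimes T_q$. Hence $\mathcal L=L$ and $J=I(V)$. ∎

**LEMMA 4.** *Let the sum $L$ in* (10) *be direct, and let $Z\subset\mathbb F^2$ be unisolvent for $\Pi_n(x)$. If each $V_j$ has a basis $\{\tau p_z:z\in Z^j\}$ with $Z^j\subset Z$, then $I(V)$ is attainable over $\mathbb F$.*

*Proof.* Put $I_z=(y)^{q+1}+\operatorname{span}\{b_j:z\in Z^j\}\subset\mathbb F[y]$ and

$$J=\{f:f(z,\cdot)\in I_z\text{ for all }z\in Z\}.$$

Each $I_z$ is a homogeneous ideal in two variables, so it is attainable [5]. Placing its nodes in the plane $x=z$, for each $z$, shows that $J$ is attainable.

The ideal $J$ contains $I(Z)$, $(y)^{q+1}$ and the $p_zb_j$ with $z\in Z^j$. So the span of its leading forms contains $I(V)$. Its codimension is at least $|Z|\binom{q+2}2-\sum_j|Z^j|$, which is the codimension of $I(V)$. Hence $J$ is a lift, and Lemma 1 applies. ∎

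### APPENDIX 2: POSITIVE SYSTEMS

**THEOREM 5.** *For each positive system $\Sigma$ there is a real ideal $I(\Sigma)$ of the form* (10) *satisfying* (2) *and* (3). *Its generators are affine in the coefficients $\kappa$, and its codimension does not depend on them. If they are rational, its matrices $M_i$ can be computed in polynomial time.*

*Proof.* We use vertices $0,1,\dots,n$. Vertex $i\ge1$ has the form $m_i=x_1+ix_2$ and a *type* $r_i\in\{x_1,\ x_2,\ x_1-x_2\}$. Put

$$a_0=m_1\cdots m_n,\qquad a_i=r_ia_0/m_i .$$

Only $a_i$ is not divisible by $m_i$, so these forms are a basis of $H_n$. Our list of subspaces begins with $V_1=\mathbb Fa_0$ and contains every $\mathbb Fa_i$. For these, (11) says that $\Xi a_i=\ell_ia_i$ with linear forms $\ell_i$. Subtracting a scalar map, we take $\ell_0=0$.

For a pair $i\neq j$ of nonzero vertices there are unique numbers $\sigma_i,\sigma_j$ and a unique linear form $\ell_{ij}$ with

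$$\ell_i=\ell_{ij}+\sigma_im_i,\qquad\ell_j=\ell_{ij}+\sigma_jm_j .$$

For $a=\alpha a_i+\beta a_j+\gamma a_0$ we have

$$\Xi a=\ell_{ij}a+(\alpha\sigma_ir_i+\beta\sigma_jr_j-\gamma\ell_{ij})\,a_0. \tag{15}$$

If $\alpha\beta\ne0$ and $\Xi a=\ell a$, reduction modulo $m_i$ and $m_j$ shows that $\ell=\ell_{ij}$, so the bracket in (15) vanishes. Through (11), further subspaces now impose the following conditions.

(P) Let $r_i=r_j$, and let $\mu=\beta m_i+\alpha m_j$ with $\alpha\beta\ne0$. The line $\mathbb F(\alpha a_i+\beta a_j)$ imposes $\alpha\sigma_i+\beta\sigma_j=0$, that is, $\ell_i-\ell_j\in\mathbb F\mu$.

(O) Let $\mu=r_i+\gamma m_i$ with $\gamma\ne0$. The line spanned by $a_i+\gamma a_0=\mu a_0/m_i$ requires that $\mu$ divide $\ell_ir_i$, that is, $\ell_i\in\mathbb F\mu$.

(E) Let $r_i\ne r_j$. The line $\mathbb F(a_i+a_j)$ imposes $\sigma_i=\sigma_j=0$, that is, $\ell_i=\ell_j$.

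(Q) Let $r_i=x_1$ and $r_j=x_2$, and take the plane with basis $a_0,\ a_i+a_j$. A relation $\lambda a_0+\lambda'(a_i+a_j)=0$ with linear forms makes $\lambda'$ divisible by $m_i$ and $m_j$, so it is trivial. By (15), the matrix $x_2\Lambda_1-x_1\Lambda_2$ must therefore be

$$\begin{pmatrix}0&\sigma_ix_1+\sigma_jx_2\\0&\ell_{ij}\end{pmatrix}.$$

The operators commute exactly when $\sigma_ix_1+\sigma_jx_2$ and $\ell_{ij}$ are linearly dependent.

We now encode $\Sigma$. For each equation $u_au_b=u_cu_{c'}$ take two vertices $i,j$ of types $x_1,x_2$, joined by (Q). Number these vertices first. Enlarge $\Sigma$ by four auxiliary unknowns, defined by equations (1) to be

$$u_{c'}+u_a,\qquad u_b+iu_a,\qquad u_{c'}+u_c,\qquad u_b+ju_c. \tag{16}$$

The vertices $A_a$, $B_a$ and $W$ introduced next all have type $x_1-x_2$. For each unknown $u_a$ take vertices $A_a,B_a$, and impose by (O) and (P)

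$$\ell_{A_a}\in\mathbb Fx_1,\qquad\ell_{B_a}\in\mathbb Fx_2,\qquad\ell_{A_a}-\ell_{B_a}\in\mathbb F(x_1-x_2).$$

These say that $\ell_{A_a}=u_ax_1$ and $\ell_{B_a}=u_ax_2$ for a number $u_a$. Whenever the form $u_ax_1+u_bx_2$ is needed, take a new vertex $W$ and impose $\ell_W-\ell_{A_a}\in\mathbb Fx_2$ and $\ell_W-\ell_{B_b}\in\mathbb Fx_1$. The equation $u_c=u_a+\kappa u_b$ is then imposed by

$$\ell_{A_c}-\ell_W\in\mathbb F(\kappa x_1-x_2).$$

None of these directions is proportional to any $m_i$, and those used in (O) are not proportional to $x_1-x_2$. So all are permitted.

For each pair $i,j$ joined by (Q), take two vertices $W$ whose coefficients are the first two and the last two unknowns in (16). Join them to $i$ and $j$, respectively, by (E). Then $\ell_{ij}=u_{c'}x_1+u_bx_2$, $\sigma_i=u_a$ and $\sigma_j=u_c$. So (Q) says $u_au_b=u_cu_{c'}$.

Finally attach to $A_0$ a path of new vertices, alternately of types $x_1$ and $x_2$, joined by (E). Each new vertex adds two subspaces and is involved in at most three. So a path of polynomial length, which we take to be at least ten, secures (A). Five disjoint edges of the path give independent spaces $H_1(a_i+a_j)$, by reduction modulo the $m_i$. With the observation in (Q), this gives (C). Condition (B) is evident from the list.

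Let $I(\Sigma)=I(V)$. The coefficients $\kappa$ enter only through the pairs $(\alpha,\beta)$ in (P), which are affine in them. The sum $L$ is direct, so the codimension is constant. The numbers $n$ and $q$, the codimension, and the lengths of all coefficients are polynomial in the size of a rational system. The matrices $M_i$ are found by linear algebra.

To prove (2), let $I(\Sigma)$ be attainable over $\mathbb F$. Lemma 1 and Theorem 4 give a nonscalar $\Xi$ satisfying (11), and hence a solution of $\Sigma$ in $\mathbb F$. If this solution were zero, every $\ell_i$ would vanish and $\Xi$ would be scalar.

To prove (3), we first construct a node set from general forms $\ell_1,\dots,\ell_n$. Write $\ell_i=\ell_{z^i}$ with $z^i\in\mathbb F^2$, and put $h_i(x)=m_i(x-z^i)$. Let $Z$ consist of

- the origin;
- the points $z^i$;
- the points $\tilde z^i$ where $h_i=r_i=0$;
- the points $z^{ij}$, $i<j$, where $h_i=h_j=0$.

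Call the forms *general* if these $\binom{n+2}2$ points are distinct, no line $h_i=0$ passes through the origin, and no $\ell_{ij}$ is proportional to $x_1-x_2$. We also require that each line $h_i=0$ contain no nodes besides $z^i$, $\tilde z^i$ and its intersections with the other lines. Only a proper algebraic set of tuples is excluded.

Each line $h_i=0$ then contains $n+1$ nodes. A polynomial of degree at most $n$ vanishing on $Z$ is a multiple of $h_1\cdots h_n$ and vanishes at $0$, so it is zero. Thus $Z$ is unisolvent. Up to constant factors, the Lagrange polynomials of $0$, $z^i$ and $\tilde z^i$ are

$$\prod_kh_k,\qquad r_i\prod_{k\ne i}h_k,\qquad\ell_i\prod_{k\ne i}h_k,$$

with leading forms $a_0$, $a_i$ and $\ell_ia_0/m_i$. By (9), the map $\Xi$ of $I(Z)$ satisfies $\Xi a_0=0$ and $\Xi a_i=\ell_ia_i$. The Lagrange polynomial of $z^{ij}$ is divisible by every $h_k$ with $k\ne i,j$. So its leading form is $\alpha a_i+\beta a_j+\gamma a_0$ for some $(\alpha,\beta,\gamma)\neq0$. As $\ell_{z^{ij}}=\ell_{ij}$, (9) and (15) give

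$$\alpha\sigma_ir_i+\beta\sigma_jr_j=\gamma\ell_{ij}. \tag{17}$$

Now take a solution of $\Sigma$ with positive real parts. All its unknowns, including those in (16), are nonzero. It defines forms $\ell_i^0$ satisfying all the imposed conditions. We perturb these to general forms and show that every $V_j$ is approximated by a span of leading forms of Lagrange polynomials. The lines $\mathbb Fa_i$ are obtained exactly.

For (O), $\ell_i^0$ is a nonzero multiple of $\mu$. So the line spanned by $\ell_ia_0/m_i$ tends to the prescribed one as $\ell_i\to\ell_i^0$.

For (P), (17) gives $(\alpha:\beta:\gamma)=(\sigma_j:-\sigma_i:0)$ for general forms. Since $\ell_i^0-\ell_j^0$ is a nonzero multiple of $\mu$, this tends to the prescribed ratio.

For (Q), the quantities $\sigma_i,\sigma_j,\ell_{ij}$ are nonzero at the solution. There (17) has rank two, and its solution has the form $(1:1:\gamma)$. This solution varies continuously. So the leading forms belonging to $z^{ij}$ and $0$ span a plane tending to the prescribed one.

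For (E) the perturbation must be chosen. Each vertex $j$ of type $x_1$ or $x_2$ is joined by (E) to exactly one predecessor $i$, and these edges form a forest. Perturb the roots arbitrarily and then the other vertices in order, keeping each form off the three lines $\mathbb Fx_1$, $\mathbb Fx_2$, $\mathbb F(x_1-x_2)$. Suppose $\ell_i=cr_i+c'r_j$ has been chosen, so that $cc'\ne0$. Define $\ell_j$ by taking $\sigma_i=\varepsilon c$ and $\sigma_j=\varepsilon c'$. Then $\ell_j$ and $\ell_{ij}$ tend to $\ell_i$ as $\varepsilon\to0$. Equation (17) has rank two, with solution

$$(\alpha:\beta:\gamma)=(1+O(\varepsilon):1+O(\varepsilon):\varepsilon).$$

For fixed small $\varepsilon\neq0$, this solution stays near $(1:1:0)$ under all sufficiently small further changes of the forms. So $\ell_j$ can be moved off the three lines, and at the end the whole tuple can be made general.

We thus obtain subspaces $V_j'$, arbitrarily close to the $V_j$, with bases as in Lemma 4. The sum $\sum V_j'b_j$ is still direct. So the ideals $I(V')$ are attainable over $\mathbb F$, and they converge to $I(\Sigma)$. This proves (3). ∎

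## REFERENCES

1. M. ABRAHAMSEN, A. ADAMASZEK, AND T. MILTZOW, The art gallery problem is $\exists\mathbb R$-complete, *J. Assoc. Comput. Mach.* **69** (2022), Article 4.
2. S. BASU, R. POLLACK, AND M.-F. ROY, "Algorithms in Real Algebraic Geometry," 2nd ed., Springer, Berlin, 2006.
3. J. BOCHNAK, M. COSTE, AND M.-F. ROY, "Real Algebraic Geometry," Springer, Berlin, 1998.
4. C. DE BOOR, Ideal interpolation, *in* "Approximation Theory XI," pp. 59–91, Nashboro Press, Brentwood, 2005; What are the limits of Lagrange projectors?, *in* "Constructive Theory of Functions, Varna 2005," Sofia, 2006.
5. C. DE BOOR AND B. SHEKHTMAN, On the pointwise limits of bivariate Lagrange projectors, *Linear Algebra Appl.* **429** (2008), 311–325.
6. J. BUCZYŃSKI AND J. JELISIEJEW, Finite schemes and secant varieties over arbitrary characteristic, arXiv:1703.02770.
7. C. B. DUNHAM, Varying norms and constraints, *J. Approx. Theory* (1987).
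8. D. ERMAN, Murphy's law for Hilbert function strata in the Hilbert scheme of points, arXiv:1205.0587.
9. A. IARROBINO, Reducibility of the families of 0-dimensional schemes on a variety, *Invent. Math.* **15** (1972), 72–77.
10. J. JELISIEJEW, Elementary components of Hilbert schemes of points, *J. London Math. Soc.* **100** (2019), 249–272.
11. J. JELISIEJEW, Pathologies on the Hilbert scheme of points, *Invent. Math.* **220** (2020), 581–610.
12. P. KERGIN, A natural interpolation of $C^K$ functions, *J. Approx. Theory* **29** (1980), 278–293.
13. B. R. KRIPKE, Best approximation with respect to nearby norms, *Numer. Math.* **6** (1964), 103–105.
14. N. E. MNËV, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, *in* Lecture Notes in Math., Vol. 1346, pp. 527–543, Springer, Berlin, 1988.
15. T. J. SCHAEFER, The complexity of satisfiability problems, *in* "Proceedings, 10th ACM Symposium on Theory of Computing," pp. 216–226, 1978.
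16. B. SHEKHTMAN, On a conjecture of Carl de Boor regarding the limits of Lagrange interpolants, *Constr. Approx.* **24** (2006), 365–370.
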